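# Lossless Goal Spaces of Logarithmic Dimension for Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many dimensions a goal needs in goal-conditioned hierarchical reinforcement learning. Existing guarantees are conditional: for example, a representation is near-optimal if it supports an accurate model of the dynamics. We show that small goal spaces exist whatever the dynamics are. Take any finite MDP and any Gaussian distribution over rewards, and let goals be issued at every step. Then $O(\log|S||A|)$ sampled rewards form a representation whose hierarchical policy is, with high probability, exactly optimal for a new task. More generally, any goal space, with any lower-level policy and any temporal abstraction, can be projected to about two dimensions per nat transmitted by the higher level. We also determine how much volume the useful goals retain: at $\alpha>2$ dimensions per nat, a set of goals of measure $p$ keeps measure at least about $p^{\frac{\alpha}{2}\log\frac{\alpha}{\alpha-2}}$. Both the threshold and the exponent are sharp. These results follow from a theorem on random sections of arbitrary sets in Gaussian space, which needs no convexity, margin or smoothness.

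## 1 Introduction

In a goal-conditioned hierarchy, a higher-level policy acts on the environment only by sending vectors to a lower-level policy (Dayan & Hinton, 1993; Vezhnevets et al., 2017; Nachum et al., 2018). The design is useful when these vectors are short. Short vectors, however, may be unable to request the behavior that a task calls for.

Nachum et al. (2019) made this concern precise by defining the *sub-optimality* of a goal representation. They bounded it by the error of a dynamics model built from the representation. This certifies a representation once it has been found, but it leaves open whether a small one exists. Nor does it explain which property of a problem determines the dimension.

We show that the dimension is controlled by the information that the higher level transmits. Our first result concerns tasks drawn from a Gaussian distribution. If at most $K$ behaviors are possible between two consecutive goals, then about $2\log K$ random features, plus a term logarithmic in the number of states, give zero sub-optimality. The features are chosen without looking at the dynamics or the task, and the task's reward may be almost orthogonal to all of them.

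Our main result for control drops the Gaussian assumption and allows an arbitrary lower level. If a goal space of any dimension is used at a rate of $I$ nats, then a random linear projection reduces the mean goal length to $(2+o(1))I$ with no additional distortion. With a few more dimensions per nat, the rate is nearly preserved too. For Gaussian tasks, $I$ can be taken to be the mutual information between the task and the agent's state and behavior.

The difficulty is that the goals which induce a given behavior form a set with no useful geometry. We therefore prove that, among all sets of a given small Gaussian measure, half-spaces have asymptotically the smallest random sections.

## 2 Framework

We use the two-level design of Nachum et al. (2019), on an MDP with states $S$, actions $A$, discount $\gamma\in(0,1)$ and a bounded state reward $R$. Write $R_{max}=\sup|R|$. Spaces are standard Borel, maps are measurable, and logarithms are natural.

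A *behavior* $\pi$ at a state $s$ is a $c$-step policy, which we identify with the law it induces on the next $c$ states. Every $c$ steps the higher level picks a goal $g$, and the lower level executes the behavior $\Psi(s,g)$.

Usually $\Psi$ is obtained from a representation $f:S\to\mathbb R^d$ through a goal reward
$$r_g(s)=r_0(s)+\langle f(s),g\rangle. \tag{1}$$
We keep two examples in mind.

- The *discounted lower level* follows, for $c$ steps, the optimal stationary policy for $r_g$. Ties go to the first action in a fixed order. This is the idealized lower level of the option keyboard (Barreto et al., 2019).
- The lower level of Nachum et al. (2019) maximizes a weighted $c$-step sum of $-D(f(s),g)+\log\rho(s)$, plus an entropy term. For $D(x,g)=\frac12|x-g|^2$, this reward is (1) with $r_0=\log\rho-\frac12|f|^2$, up to a term independent of the state.

We compress goal spaces by random projection. Let $\Psi$ accept goals in $\mathbb R^n$, let $\mu$ be the standard Gaussian measure, and draw $Z_1,Z_2,\ldots\sim\mu$ independently. For a unit vector $g\in\mathbb R^d$, put
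$$Zg=\sum_{i\le d}g_iZ_i,\qquad \Psi_d(s,g)=\Psi(s,Zg). \tag{2}$$
If $\Psi$ comes from (1) with features $F:S\to\mathbb R^n$, then $\Psi_d$ comes from (1) with the $d$ features $f_i=\langle F,Z_i\rangle$. Both examples are thus closed under projection. In the second, the prior $\rho$ is adjusted to keep $r_0$ fixed.

## 3 Sub-Optimality and Goal Volume

Let $\pi^*$ be an optimal policy, and let $\pi^*_{\rm hier}$ be the best policy that acts through $\Psi$. As in Nachum et al. (2019),
$$\mathrm{SubOpt}(\Psi)=\sup_{s}\,V^{\pi^*}(s)-V^{\pi^*_{\rm hier}}(s).$$

This asks only that a suitable goal exist. Such a goal could be so rare that the higher level never finds it. We therefore also track the *volume* of a set of unit goals, meaning its probability under the uniform distribution on the sphere. A set of volume $Y$ is found by about $1/Y$ random trials, and selecting it costs $\log(1/Y)$ nats.

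The trade-off between dimension and volume will be described by
$$\beta^*(\alpha)=\frac\alpha2\log\frac{\alpha}{\alpha-2},\qquad \alpha>2 .$$
This function decreases from $\infty$ to $1$. For example, $\beta^*(4)<1.39$ and $\beta^*(10)<1.12$.

## 4 Random Representations Preserve Optimality

Throughout this section, fix any $\alpha>2$ and $\beta>\beta^*(\alpha)$. The constant $C$ depends only on $\alpha$ and $\beta$.

### 4.1 Finite MDPs and Gaussian Tasks

We start with the case that is easiest to state. Let $R=\bar R+\langle F,z\rangle$ with $z\sim\mu$. This describes an arbitrary Gaussian distribution on rewards. Take $r_0=\bar R$ and $f_i=\langle F,Z_i\rangle$, so that the features are centered samples from the task distribution, independent of $R$.

Let $K$ be the largest number of behaviors that deterministic stationary policies produce from a single state. Let $N\ge1$ bound the number of states from which they produce more than one.

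**Theorem 1.** *Consider any finite MDP with the discounted lower level, and let $\delta\in(0,1)$. If*
$$d\ge\alpha\log K+C\log(2N/\delta),$$
*then with probability at least $1-\delta$ over $f$ and $R$,*
$$\mathrm{SubOpt}(\Psi_d)=0 .$$
*On the same event, at every state, the goals that induce the optimal behavior have volume at least $K^{-\beta}(\delta/2N)^{C}$.*

*Proof.* All proofs are in Appendices A–C.

For $c=1$ we have $K\le|A|$, so $d=O(\log(|S||A|/\delta))$ suffices in every MDP. For deterministic dynamics we have $K\le|A|^c$, so $d=O(c\log|A|+\log(|S|/\delta))$ suffices. Neither bound depends on the discount or on the covariance of the tasks.

If each transition has at most $q$ outcomes, then $\log K\le(1+q+\dots+q^{c-1})\log|A|$. This can be large, but Section 7 shows that linear dependence on $\log K$ cannot be avoided.

The features need not approximate the reward. For independent standard Gaussian state rewards, they capture only a fraction $d/|S|$ of its variance. The higher level succeeds because it only needs a goal reward whose optimal policy agrees with that of $R$ for the next $c$ steps.

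### 4.2 General Tasks and General Lower Levels

Now let the state space, the task distribution and the map $\Psi$ on $S\times\mathbb R^n$ be arbitrary. Fix an initial state $s_0$. Draw a pair $(s,\pi)$ as follows: draw a task $R$, run its optimal policy from $s_0$, and stop at time $jc$ with probability $(1-\gamma^c)\gamma^{jc}$. Let $s$ be the current state and $\pi$ the optimal behavior there.

Nachum et al. (2019) use an inverse goal model to map behaviors to goals. We let this model be a distribution $\varphi(\cdot|s,\pi)$ on $\mathbb R^n$, and define its *rate* and *distortion* by
$$I=\mathbb E\,D_{\rm KL}(\varphi(\cdot|s,\pi)\,\|\,\mu),\qquad \epsilon=\mathbb E\,\mathbb E_{z\sim\varphi(\cdot|s,\pi)}D_{\rm TV}(\pi,\Psi(s,z)). \tag{3}$$

**Theorem 2.** *Suppose $I<\infty$. To each $(s,\pi)$ one can assign a random tolerance $\Delta$ and a random length $m$, which depends on $Z$, with the following property. If $Y$ is the volume of the unit goals $g\in\mathbb R^m$ with $D_{\rm TV}(\pi,\Psi_m(s,g))\le\Delta$, then*
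$$\mathbb E\,\Delta=\epsilon,\qquad \mathbb E\,m\le\alpha I+C,\qquad \mathbb E\log(1/Y)\le\beta I+C .$$
*Consequently, for every fixed $d$ there are hierarchical policies acting through $\Psi_d$ such that*
$$\mathbb E\,\frac{V^{\pi^*}(s_0)-V^{\pi_{\rm hier}}(s_0)}{R_{max}}\le\frac{2\gamma}{(1-\gamma)(1-\gamma^c)}\Big(\epsilon+\frac{\alpha I+C}{d}\Big). \tag{4}$$

The original dimension $n$ does not appear, and $\Psi$ may be discontinuous. The theorem applies to the lower level of Nachum et al. (2019) whether or not their dynamics model is accurate. For Gaussian tasks there is a natural choice of $\varphi$.

**Claim 3.** *Let $R=\bar R+\langle F,z\rangle$, with $\bar R$ and $F$ bounded, $A$ finite and $S$ arbitrary. For the discounted lower level with $r_0=\bar R$ and features $F$, Theorem 2 holds with $\epsilon=0$ and $I=MI(R;\,s,\pi)$.*

### 4.3 Sections of Arbitrary Sets

The preceding results rest on one geometric statement, which is our main technical contribution. For a Borel set $B\subseteq\mathbb R^n$ of positive measure, write $L(B)=\log(1/\mu(B))$. Let $Y_d(B)$ be the volume of the unit vectors $g\in\mathbb R^d$ with $Zg\in B$.

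**Theorem 4.** *For every $n$, $B$ and $\delta\in(0,1)$, if $d\ge\alpha L(B)+C\log(2/\delta)$, then with probability at least $1-\delta$,*
$$\log\frac1{Y_d(B)}\le\beta L(B)+C\log(2/\delta).$$

In particular, a random subspace of dimension $(2+o(1))\log(1/p)$ meets any given set of Gaussian measure $p$, with probability tending to one as $p\to0$.

We give some intuition. A direct second-moment argument needs $d$ of order $L(B)^2$, even for a half-space. Instead, we follow a Brownian motion conditioned to end in $B$. While it gains information quickly, its drift is nearly constant over short intervals. The target then resembles a half-space, and we steer toward it with fresh vectors $Z_i$. Once it passes through several time scales with little gain, we show that a suitably weighted second moment finishes the job.

## 5 Learning

Theorem 2 suggests learning a wide representation and choosing the dimension afterwards. Given behaviors from the training tasks, one minimizes
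$$J=\epsilon+\frac{\alpha}{d}\,I$$
over the wide features, the lower level and the inverse goal model, and then projects as in (2). By (4), $J+C/d$ bounds the expected normalized loss, up to the horizon factor. By Pinsker's inequality, $\epsilon$ may be replaced by the square root of half the mean KL reconstruction error. The two terms are then those of a variational autoencoder on behaviors.

**Connection to mutual information.** The rate also bounds the dimension from below, for goal spaces that tolerate noise. Suppose a $d$-dimensional goal space has distortion $\epsilon$ when goals of norm at most $\sqrt d$ are perturbed by $\mathcal N(0,\sigma^2\mathrm{Id})$. After rescaling by $(1+\sigma^2)^{-1/2}$, the noisy goal is an inverse goal model of rate at most $\frac d2\log(1+\sigma^{-2})$.

Thus, if $I^*$ is the least rate achievable at distortion $\epsilon$, every such goal space has $d\ge2I^*/\log(1+\sigma^{-2})$. Theorem 2 attains mean length $(2+o(1))I^*$, with a guarantee on volume in place of noise tolerance.

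## 6 Related Work

The closest work is Nachum et al. (2019). From it we take the map $\Psi$, the inverse goal model, and the reduction from value loss to total variation. Hyeon et al. (2026) study when a goal representation retains enough information to select optimal actions. Our question is how small a lossless goal space can be.

Touati et al. (2023) ask whether a few reward features can serve many tasks, and give examples on grids. Alegre et al. (2025) show that an option keyboard solves a nonlinear task *provided* that its optimal action at each state is optimal for some linear task. Theorem 1 proves that this hypothesis holds for Gaussian tasks in every finite MDP, with logarithmically many features. Random rewards (Hu et al., 2023) and latent skills with a Gaussian KL penalty (Merel et al., 2019; Ajay et al., 2021) are both used in practice. The ingredients of the objective in Section 5 come from the latter line of work. Our contribution is the guarantee on dimension.

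Gordon (1988) gives a condition under which a random subspace misses a set. Amelunxen et al. (2014) prove the converse for convex cones. Larsen et al. (2022) apply these results to training in random subspaces, and note that they guarantee hitting only the convex hull of the target. For arbitrary subsets of the sphere, Raz (1999) and Klartag & Regev (2011) prove that random sections have nearly the expected measure. The latter treat subspaces of dimension $n/2$ and sets of measure at least $\exp(-\Omega(n^{1/3}))$. Theorem 4 gives a one-sided estimate for sets that are exponentially small in the dimension of the subspace, where such concentration fails.

Encoding a sample at a cost close to its KL divergence is the subject of channel simulation (Li & El Gamal, 2018). Building a codeword as a sum of Gaussian pieces is an idea from sparse regression codes (Venkataramanan et al., 2014) and relative entropy coding (Flamich et al., 2020). We also use the Föllmer process (Föllmer, 1985; Lehec, 2013), and discretize it as in the analysis of diffusion models (Benton et al., 2024).

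## 7 Lower Bounds

We examine the limits of Theorem 1 on three environments.

- **Bandit** ($c=1$). One state has $K$ actions, leading to $K$ different absorbing states.
- **Fork** ($c=2$). The initial state moves uniformly to one of $k$ states. Each of these has two actions, leading to its own two absorbing states. Here $K=2^k$ and $N=k+1$.
- **Long Shot** ($c=1$). There are absorbing states $1,\dots,k$ and further states $s_1,\dots,s_k$. From $s_i$ the agent may move to any $j\ne i$. It also has a last action, which reaches $i$ with probability $1/(2k)$ and otherwise reaches a uniform $j\neq i$.

In Bandit and Fork, the state rewards are independent standard Gaussians.

**Claim 5.** *Consider the discounted lower level.*

*(a) In Bandit, use $d=\lfloor\alpha\log K\rfloor$ sampled features and let $K\to\infty$. With probability tending to one, no unit goal induces the optimal action if $\alpha<2$, and the goals that do so have volume at most $K^{-\beta^*(\alpha)+o(1)}$ if $\alpha>2$.*

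*(b) In Fork, for any $f,r_0$ chosen before the task with $d\le0.7\log K$, the probability of zero sub-optimality tends to zero as $k\to\infty$.*

*(c) In Long Shot, any $f,r_0$ with zero sub-optimality for all $k$ rewards $\mathbf 1_{\{i\}}$ has $d\ge k-2$.*

By (a), the threshold $2$ and the function $\beta^*$ in Theorems 1 and 4 are optimal. By (b), no method of learning a representation of the form (1) improves the worst-case coefficient of $\log K$ by a factor of three. By (c), Theorem 1 cannot hold for all tasks at once, or for arbitrary task distributions.

## 8 Conclusion

We have shown that a goal needs about two dimensions for each nat it carries, regardless of the dynamics and the lower-level policy. For Gaussian tasks this gives exactly optimal hierarchies over random representations whose dimension is logarithmic in the number of states and behaviors.

These results concern what a goal space can express. Theorem 1 assumes a lower level that optimizes the full discounted goal reward, and we do not bound the cost of training either level. The constant $C$ produced by our proof is very large, and we report no experiments.

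## A Proof of Theorem 4

Put $b'=\beta/\alpha$, fix $b$ with $\beta^*(\alpha)/\alpha<b<b'$, and let
$$a=\frac{2}{1-e^{-2b}},\qquad\text{so that}\qquad \frac1b<a<\alpha .$$
We construct a list of $O(e^{b'd})$ unit vectors, independent of $Z$ and $B$. We show that one of them satisfies $Zg\in B$ once $d$ is about $aL(B)$. Rotation invariance then converts the size of the list into a bound on volume. The constant $C$ depends only on $b,b'$ and may change from line to line.

### A.1 Standard facts

For $t\in(0,1)$ and $r\in[-1,1]$, write
$$B_{t,x}=\{z:\sqrt t\,x+\sqrt{1-t}\,z\in B\},\qquad U_r\phi(x)=\int\phi(rx+\sqrt{1-r^2}\,z)\,d\mu(z).$$

**Reverse hypercontractivity** (Borell, 1982). For $\phi\ge0$ and $s\in(0,1)$,
$$\int\log U_{\sqrt s}\,\phi\,d\mu\ge\frac1{1-s}\log\int\phi^{1-s}d\mu .\qquad\text{In particular,}\quad \int L(B_{s,x})\,d\mu(x)\le\frac{L(B)}{1-s}. \tag{5}$$

**Entropy inequalities.** The Donsker–Varadhan inequality states that
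$$\int\log\phi\,d\nu\le D_{\rm KL}(\nu\|\nu_0)+\log\int\phi\,d\nu_0 .$$
For a real function $\Phi$, let $P(x)=\nu_0\{\Phi\le\Phi(x)\}$. Since $\nu_0\{P\le u\}\le u$, taking $\phi=P^{-1/(1+\eta)}$ with $\eta>0$ gives
$$\int\log(1/P)\,d\nu\le(1+\eta)\big(D_{\rm KL}(\nu\|\nu_0)+\log(1+1/\eta)\big). \tag{6}$$

If $\nu$ has mean $v$, then
$$D_{\rm KL}(\nu\|\mu)=\tfrac12|v|^2+D_{\rm KL}(\nu\|\mathcal N(v,\mathrm{Id})). \tag{7}$$
Hence the mean $\bar x$ of $\mu(\cdot|B)$ satisfies $|\bar x|^2\le2L(B)$. By Jensen's inequality,
$$L(B+y)\le L(B)+\langle\bar x,y\rangle+\tfrac12|y|^2\le2L(B)+|y|^2. \tag{8}$$

**The Föllmer process** (Föllmer, 1985; Lehec, 2013). Let $W$ be a Brownian motion under $\mathbb P$. Put $p=\mu(B)$ and $\mathbb Q=\mathbb P(\cdot\,|\,W_1\in B)$. Define the remaining target and its measure by
$$B[t]=\{z:W_t+\sqrt{1-t}\,z\in B\},\qquad M_t=\mu(B[t]).$$
Up to time $t$, the density of $\mathbb Q$ is $M_t/p$. In particular, $\mathbb Q(M_t\le yp)\le y$.

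We have $dM_t=M_t\langle u_t,dW_t\rangle$, where $\sqrt{1-t}\,u_t$ is the mean of $\mu(\cdot|B[t])$. Thus
$$|u_t|^2\le\frac{2\log(1/M_t)}{1-t}. \tag{9}$$
Under $\mathbb Q$, the process $u$ is a martingale on $[0,1)$, and $W_t-\int_0^tu_s\,ds$ is a Brownian motion. Moreover,
$$H_B(t):=\mathbb E_{\mathbb Q}\log\frac{M_t}p=\frac12\int_0^t\mathbb E_{\mathbb Q}|u_s|^2ds\le L(B).$$
Equivalently, $H_B(t)$ is the KL divergence from $\mu$ of the density $U_{\sqrt t}(\mathbf 1_B/p)$. By the Markov property,
$$\mathbb E_{\mathbb Q}H_{B[t]}(s)=H_B(t+s(1-t))-H_B(t). \tag{10}$$

**Spherical marginals.** For $d\ge3$, one coordinate $\chi$ of a uniform unit vector in $\mathbb R^d$ has density at least $\frac12(1-x^2)^{(d-3)/2}$ on $[-1,1]$. It also satisfies $\mathbb E|\chi|\le d^{-1/2}$ and $\mathbb P(|\chi|>r)\le(1-r^2)^{(d-1)/2}$.

### A.2 The list of goals

Let $\xi_{i,j}$, for $i,j\ge1$, be independent standard Gaussians, independent of $Z$. Put $\Lambda=\sum_d d^2\lceil e^{bd}\rceil e^{-b'd}<\infty$.

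Call $t$ *marked* if $t=1-e^{-i/j}$ for coprime positive integers $i,j$. Give it the price $\ell(t)=\lceil C\log(2ij)\rceil$, with $C$ large enough that $\sum_te^{-b'\ell(t)}\le1/(4\Lambda)$.

We define lists $\mathcal G_d$ of unit vectors in $\mathbb R^d$ recursively. They have two kinds of entries.

- *Primitive goals.* For each nonempty interval $J\subseteq\{1,\dots,d\}$ and each $j\le\lceil e^{bd}\rceil$, include the normalization of $(\xi_{i,j}\mathbf 1_{i\in J})_{i\le d}$.
- *Composite goals.* Whenever $d=d_1+d_2+\ell(t)$ with $t$ marked, include all vectors $(\sqrt t\,g,\sqrt{1-t}\,g',0)$. Here $g\in\mathcal G_{d_1}$, and $g'$ belongs to the copy of $\mathcal G_{d_2}$ built from $(\xi_{d_1+i,j})$.

Count entries with multiplicity. The sums $\Sigma_D=\sum_{d\le D}|\mathcal G_d|e^{-b'd}$ satisfy $\Sigma_D\le\Lambda+\Sigma_{D-1}^2/(4\Lambda)$. Hence $\Sigma_D\le2\Lambda$ by induction, and
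$$\sum_{d\le D}|\mathcal G_d|\le2\Lambda e^{b'D}. \tag{11}$$

Define
$$\tau(B)=\min\{d:Zg\in B\text{ for some }g\in\mathcal G_d\},\qquad\bar\tau(B)=\mathbb E\,\tau(B).$$
This is a stopping time for the i.i.d. sequence $\omega_i=(Z_i,(\xi_{i,j})_j)$. Primitive goals with $|J|=1$ show that it is at most a geometric variable with success probability $\mu(B)$.

Suppose $\sigma$ is a finite stopping time, $g\in\mathcal G_\sigma$ is chosen using $\omega_1,\dots,\omega_\sigma$, and $X=Zg$. For marked $t$, composite goals give
$$\tau(B)\le\sigma+\ell(t)+\tau'(B_{t,X}), \tag{12}$$
where $\tau'$ is computed from the fresh sequence $(\omega_{\sigma+i})_{i\ge1}$.

### A.3 Targets that reveal little information

**Lemma 6.** *Let $w\ge3$, and suppose $H_B(1-e^{-w})\le\kappa$. Then $\tau(B)$ is stochastically dominated by*
$$L(B)/b+C\big(e^{4\kappa}+L(B)/w\big)\Gamma,$$
*where $\Gamma\ge1$ is geometric with success probability $1/2$.*

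*Proof.* Write $L=L(B)$, $p=e^{-L}$, $t=1-e^{-w}$ and $r=t/(2-t)$. Then $r\ge1/2$ and $1-r^2\le4e^{-w}\le e^{-w/2}$. Norms and inner products of functions are taken in $L^2(\mu)$.

*Choosing a weight.* Among probability densities $h\in L^2(\mu)$ that vanish off $B$, minimize
$$\langle h,U_rh\rangle+\tfrac p4\|h\|^2 .$$
This is the square of an equivalent Hilbert norm on a closed convex set, so a minimizer $h$ exists. Let $q\ge1$ be the minimum. We claim that $q\le17e^{2\kappa}$.

First-order optimality gives $U_rh+\frac p4h\ge q$ almost everywhere on $B$. By Markov's inequality, $\mu\{\frac p4h>\frac12\}\le p/2$. So $U_rh\ge q/2$ on some $B'\subseteq B$ with $\mu(B')\ge p/2$.

Put $v=U_{\sqrt r}h$ and $y=U_{\sqrt{r/t}}(v^2)$. Then $\int y\,d\mu=\langle h,U_rh\rangle\le q$. Fix $x\in B'$ and let $\phi(z)=v(\sqrt r\,x+\sqrt{1-r}\,z)^2$. Since $1-r/t=(1-r)/2$,
$$y(\sqrt t\,x+\sqrt{1-t}\,z)=U_{1/\sqrt2}\,\phi(z).$$
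Applying (5) with $s=1/2$ gives
$$U_{\sqrt t}(\log y)(x)\ge2\log U_{\sqrt r}v(x)=2\log U_rh(x)\ge2\log(q/2).$$

Let $\psi=U_{\sqrt t}(\mathbf 1_B/p)$ and $\psi'=U_{\sqrt t}(\mathbf 1_{B'}/\mu(B'))$, so that $\psi'\le2\psi$. Average the last display over $B'$ and apply Donsker–Varadhan:
$$\log\frac q4\le\int\psi'\log\psi'\,d\mu\le\log2+2\int\psi\log_+\psi\,d\mu\le\log2+2\kappa+\frac2e .$$
This proves the claim.

*The second moment.* Let $g_1,\dots,g_N$ be independent uniform unit vectors in $\mathbb R^{d_0}$, and put $X=\frac1N\sum_jh(Zg_j)$. Then $\mathbb EX=1$ and
$$\mathbb EX^2\le\|h\|^2/N+\mathbb E\langle h,U_\chi h\rangle,\qquad\chi=\langle g_1,g_2\rangle.$$
The Hermite expansion gives $\langle h,U_\chi h\rangle=1+\sum_{j\ge1}\chi^j\|h_j\|^2$. This is at most $1+2q|\chi|$ when $|\chi|\le r$, and is always at most $\|h\|^2\le4qe^L$. Therefore
$$\mathbb EX^2\le1+\frac{2q}{\sqrt{d_0}}+4qe^L\Big(e^{-w(d_0-1)/4}+\frac1N\Big).$$
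Take $d_0=\lceil C(e^{4\kappa}+L/w)\rceil$ and $N=\lceil204\,e^{2\kappa+L}\rceil$. Then $\mathbb EX^2\le2$, so some $Zg_j$ lies in $B$ with probability at least $1/2$.

Repeat this trial with primitive goals on consecutive disjoint intervals of length $d_0$. The trials are independent, so $\tau(B)$ is dominated by $\max\{d_0\Gamma,\lceil(\log N)/b\rceil\}$. ∎

### A.4 A linear bound

For $L\ge4$, write $L^-=L/2+\log(64L^4)$.

**Lemma 7.** *Let $L=L(B)\ge4$ and $J=\lceil L\rceil$. There are a marked time $t$ with $\ell(t)\le C\log L$ and a set $B'$ for which one of the following holds.*

1. *$L(B')\le L^-$, and $L(B_{t,x})\le L^-$ for all $x\in B'$.*
2. *For some $k\in[0,L/2+3]$, we have $L(B')\le k+\log(8L)$, and every $x\in B'$ satisfies $L(B_{t,x})\le L+2-k$ and $H_{B_{t,x}}(1-e^{-J})\le4$.*

*Proof.* Let $t_j=1-e^{-jJ}$. Since $0\le H_B\le L$, some $j\in\{1,\dots,J\}$ has $H_B(t_{j+1})-H_B(t_j)\le1$. Put $T=t_j$, so that $\log\frac1{1-T}\le2L^2$. By (10), Markov's inequality, and $\mathbb Q(M_T<p/4)\le1/4$, the event
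$$E=\{H_{B[T]}(1-e^{-J})\le4,\ M_T\ge p/4\}$$
has $\mathbb Q(E)\ge1/2$. Let $m=e^{-L/2}$.

*Suppose that $\mathbb Q(M_T\ge2m)\le1/4$.* Split $E\cap\{M_T<2m\}$ according to the integer $k$ with $pe^{k-2}\le M_T<pe^{k-1}$. There are at most $2L$ pieces, so one has $\mathbb Q$-probability at least $1/(8L)$. Its $\mathbb P$-probability is then at least $e^{-k}/(8L)$. Let $B'$ be the corresponding set of values of $W_T/\sqrt T$. This gives alternative 2 with $t=T$.

*Suppose instead that $\mathbb Q(M_T\ge2m)>1/4$.* Let $\psi$ be the $C^1$ convex function that vanishes on $[0,m]$ and has $\psi''=\mathbf 1_{[m,2m]}$. Then $\psi(x)\ge mx/4$ for $x\ge2m$, and $\psi(M_0)=0$. By Itô's formula and (9),
$$\frac{mp}{16}<\mathbb E\,\psi(M_T)\le\frac12\int_0^T4m^2\frac{L}{1-t}\,\mathbb P(M_t\ge m)\,dt\le4m^2L^3\sup_{t\le T}\mathbb P(M_t\ge m).$$
So some $t_0\le T$ has $\mathbb P(M_{t_0}\ge m)\ge m/(64L^3)$.

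Let $t$ be the first time after $t_0$ of the form $1-e^{-i/J}$. Then $i\le J^3+1$ and $(t-t_0)/(1-t_0)\le1/L$. On $\{M_{t_0}\ge m\}$, inequality (5) bounds the conditional mean of $L(B[t])$ by $L/2+1$. By Markov's inequality, $L(B[t])\le L/2+2$ with conditional probability at least $1/L$. Thus $B'=\{x:L(B_{t,x})\le L/2+2\}$ gives alternative 1. ∎

For $\lambda>0$, define the excess cost
$$\mathcal E_\lambda(L)=\sup_{n,\ B:\,L(B)\le L}\Big(\frac1\lambda\log\mathbb Ee^{\lambda\tau(B)}-aL(B)\Big)_+ .$$
Apply (12) with $\sigma=\tau(B')$. In alternative 2, use Lemma 6 with $w=J$, together with $1/b<a$ and $k+\log(8L)\le L^-$. For all $\lambda$ below a constant $\lambda_0>0$, both alternatives give
$$\mathcal E_\lambda(L)\le2\mathcal E_\lambda(L^-)+C\log L\qquad(L\ge4).$$

Fix $\eta>0$. For $L$ beyond some $L_1(\eta)$, which we take nonincreasing in $\eta$, we have $L/2\le L^-\le3L/4$ and
$$2\eta\big(L^--\sqrt{L^-}\big)+C\log L\le\eta\big(L-\sqrt L\big).$$
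Induction now shows that, for $L_0\ge L_1(\eta)$ and $\lambda\le\lambda_0$,
$$\mathcal E_\lambda(L)\le\eta(L-\sqrt L)\ \text{ on }[L_0/2,L_0]\quad\Longrightarrow\quad\mathcal E_\lambda(L)\le\eta(L-\sqrt L)\ \text{ on }[L_0/2,\infty). \tag{13}$$

Take $L_0=L_1(1)$. The geometric bound on $\tau$ makes $\mathcal E_\lambda(L_0)$ finite for small $\lambda$, so the premise of (13) holds for some $\eta\ge1$. By Jensen's inequality there is a constant $C_1$ such that
$$\bar\tau(B)\le C_1(1+L(B))\qquad\text{for all }B. \tag{14}$$

### A.5 The sharp constant

We first show that a translation by $v$ costs about $a|v|^2/2$ dimensions.

**Lemma 8.** *For each $\eta>0$ there is $C_\eta$ such that, for all $B$ and $v$,*
$$\bar\tau(B)\le\tfrac12(a+\eta)|v|^2+C_\eta\big(1+L(B-v)\big).$$

*Proof.* Choose $\varepsilon>0$ and a marked $s$ with $(1+\varepsilon)^3a/s\le a+\eta$. Write $v/\sqrt s=y\mathbf e$ with $y\ge0$ and $|\mathbf e|=1$. Let $\sigma$ be the first $d$ at which some primitive $g\in\mathcal G_d$ has $\langle Zg,\mathbf e\rangle\in[y,y+1]$. Put $X=Zg$ for the first such $g$.

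Suppose $d\ge\max\{3,(1+\varepsilon)^2a(y+1)^2/2\}$, and let $\varrho^2=\sum_{i\le d}\langle Z_i,\mathbf e\rangle^2$. Outside an event of probability exponentially small in $d$, we have $d/(1+\varepsilon)\le\varrho^2\le4d$. In that case
$$\frac{(y+1)^2}{\varrho^2}\le\frac{2}{a(1+\varepsilon)}=1-e^{-2b''}\qquad\text{for a fixed }b''<b .$$
Given $Z$, each of the $\lceil e^{bd}\rceil$ primitive goals of full support then succeeds independently, with probability at least $e^{-b''d}/(4\sqrt d)$. For these $d$, therefore, $\mathbb P(\sigma>d)$ is bounded by a summable sequence that does not depend on $y$. It follows that
$$\mathbb E\sigma\le\tfrac12(1+\varepsilon)^3ay^2+C_\varepsilon\le\tfrac12(a+\eta)|v|^2+C_\varepsilon .$$

The choice of $g$ uses only $\xi$ and the components $\langle Z_i,\mathbf e\rangle$. So the part of $X$ orthogonal to $\mathbf e$ is standard Gaussian. Replace the $\mathbf e$-component of $X$ by an independent $\mathcal N(y,1)$ variable. The result $\tilde X$ has law $\mathcal N(v/\sqrt s,\mathrm{Id})$, and $\mathbb E|\tilde X-X|^2\le2$.

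The set $B_{s,X}$ is the translate of $B_{s,\tilde X}$ by $\sqrt{s/(1-s)}\,(\tilde X-X)$. By (8), and by (5) applied to $B-v$,
$$\mathbb EL(B_{s,X})\le2\,\mathbb EL(B_{s,\tilde X})+\frac2{1-s}\le\frac{2L(B-v)+2}{1-s}.$$
Now apply (12) and (14). ∎

**Lemma 9.** *For each $\eta\in(0,1/3)$ there is $C'_\eta$ such that $\bar\tau(B)\le(a+C\eta)L(B)+C'_\eta$ for all $B$.*

*Proof.* Write $L=L(B)$. Choose a marked $\varepsilon\le\eta/\max\{C_\eta,C_1\}$, and set
$$t_i=1-(1-\varepsilon)^i,\qquad\Delta_i=t_{i+1}-t_i,\qquad\kappa_i=H_B(t_{i+1})-H_B(t_i).$$
All expectations in this proof are under $\mathbb Q$.

*The increments are nearly Gaussian.* Let $\nu_i$ be the law of $X_i=(W_{t_{i+1}}-W_{t_i})/\sqrt{\Delta_i}$ given the past at time $t_i$. Its mean is $v_i=\sqrt{\Delta_i}\,u_{t_i}$, and $B[t_{i+1}]=B[t_i]_{\varepsilon,X_i}$. Put $D_i=D_{\rm KL}(\nu_i\|\mathcal N(v_i,\mathrm{Id}))$. By (7),
$$\kappa_i=\tfrac12\mathbb E|v_i|^2+\mathbb ED_i .$$
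The function $\mathbb E|u_t|^2$ is nondecreasing, and $\Delta_i=(1-\varepsilon)\Delta_{i-1}$. So $\frac12\mathbb E|v_i|^2\ge(1-\varepsilon)\kappa_{i-1}$ for $i\ge1$. Summing gives
$$\sum_{i\ge0}\mathbb ED_i\le\varepsilon L,\qquad\sum_{i<m}\tfrac12\mathbb E|v_i|^2\le H_B(t_m)\quad\text{for every }m. \tag{15}$$

*Following the increments.* Condition on the past at time $t_i$, and let $\Phi(x)=\bar\tau(B[t_i]_{\varepsilon,x})$. By (12) and Lemma 8, for every $y$,
$$\bar\tau(B[t_i])\le\tfrac12(a+\eta)|v_i|^2+C_\eta\big(1+L(\{\Phi\le y\}-v_i)\big)+\ell(\varepsilon)+y .$$
Take $y=\Phi(X_i)$ and average over $X_i\sim\nu_i$. By (6), with parameter $1$ and $\nu_0=\mathcal N(v_i,\mathrm{Id})$, the $L$-term has mean at most $2D_i+2$. Put $C_2=3C_\eta+\ell(\varepsilon)$. Summing over $i<m$ and using (15) gives
$$\bar\tau(B)\le(a+\eta)H_B(t_m)+2\eta L+C_2m+\mathbb E\,\bar\tau(B[t_m]). \tag{16}$$

*Stopping.* Choose an integer $k$ such that $w=-k\log(1-\varepsilon)\ge1/\eta$. There are at least $\eta L/(C_2k)$ multiples $m$ of $k$ in $[0,\eta L/C_2]$. For one of them, $H_B(t_{m+k})-H_B(t_m)\le C_2k/\eta$. By (10) and Markov's inequality, with probability at least $1-\varepsilon$,
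$$H_{B[t_m]}(1-e^{-w})\le\frac{C_2k}{\eta\varepsilon}.$$
The right side does not depend on $B$.

Use Lemma 6 on this event and (14) on its complement. We have $L(B[t_m])\le L+\log_+(p/M_{t_m})$, and the last term has mean at most $1$. So the complement contributes at most $C_1(\varepsilon L+2)$. Since $\mathbb EL(B[t_m])=L-H_B(t_m)$,
$$\mathbb E\,\bar\tau(B[t_m])\le(1/b+C\eta)\big(L-H_B(t_m)\big)+\eta L+C'_\eta .$$
Substitute this in (16), and use $1/b<a$ and $C_2m\le\eta L$. ∎

### A.6 Tails and volume

Let $\eta=\alpha-a$. Apply Lemma 9 with a sufficiently small parameter. We may then choose $L_0\ge L_1(\eta)$ so large that
$$\bar\tau(B)-aL(B)+1\le\eta\big(L_0/2-\sqrt{L_0/2}\big)\qquad\text{whenever }L(B)\le L_0 .$$
For these sets, $\tau(B)$ is dominated by one fixed geometric variable. Hence $\frac1\lambda\log\mathbb Ee^{\lambda\tau(B)}\le\bar\tau(B)+1$ for all of them, once $\lambda$ is small enough. The premise of (13) follows. Consequently, for every $B$,
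$$\mathbb Ee^{\lambda\tau(B)}\le e^{\lambda(\alpha L(B)+C)}.$$
By Markov's inequality, $\mathbb P(\tau(B)>D)\le\delta/2$ for $D=\lceil\alpha L(B)+C\log(2/\delta)\rceil$.

Let $d\ge D$, and pad the goals in $\mathcal G_1,\dots,\mathcal G_D$ with zeros. By (11) we obtain at most $N=2\Lambda e^{b'D}$ unit vectors in $\mathbb R^d$, independent of $Z$. Apply one independent uniform rotation to all of them. This does not change the probability that some $Zg$ lies in $B$. Given $Z$, each rotated vector succeeds with probability $Y_d(B)$. A union bound gives
$$1-\frac\delta2\le\mathbb E\min\{1,NY_d(B)\}\le1-\frac12\,\mathbb P\Big(Y_d(B)<\frac1{2N}\Big).$$
Thus $Y_d(B)\ge1/(2N)$ with probability at least $1-\delta$. Since $b'\alpha=\beta$, we have $\log(2N)\le\beta L(B)+C\log(2/\delta)$. This proves Theorem 4. ∎

## B Proofs of Theorems 1 and 2 and Claim 3

**Theorem 1.** Let $\Psi(s,z')$ be the optimal behavior at $s$ for the reward $\bar R+\langle F,z'\rangle$. For each $s$, this map partitions $\mathbb R^n$ into at most $K$ Borel cells. Let $B_s$ be the cell containing the task vector $z$.

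Cells of measure below $\delta/(2NK)$ have total measure at most $\delta/(2N)$. So with probability at least $1-\delta/2$, we have $L(B_s)\le\log K+\log(2N/\delta)$ for all $s$.

Condition on such a $z$, which is independent of $Z$. Apply Theorem 4 with failure probability $\delta/(2N)$ at each state with more than one cell. This gives the volume bound at all states simultaneously.

In particular, each state has a goal $g$ with $\Psi_d(s,g)=\Psi(s,z)$. Issuing these goals reproduces the law of the optimal state trajectory from every initial state. ∎

**Theorem 2.** Choose $\eta>0$ so that $\alpha'=\alpha/(1+\eta)$ and $\beta'=\beta/(1+\eta)$ still satisfy $\alpha'>2$ and $\beta'>\beta^*(\alpha')$.

Given $(s,\pi)$, put $\Phi(z')=D_{\rm TV}(\pi,\Psi(s,z'))$. Draw $z\sim\varphi(\cdot|s,\pi)$, and set $\Delta=\Phi(z)$ and $B=\{\Phi\le\Delta\}$. Then $\mathbb E\Delta=\epsilon$. By (6) with $\nu_0=\mu$,
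$$\mathbb EL(B)\le(1+\eta)I+C.$$

The set $B$ is independent of $Z$. Let $d_j=\lceil\alpha'L(B)+Cj\rceil$, and let $j^*$ be the first $j\ge1$ for which
$$\log(1/Y_{d_j}(B))\le\beta'L(B)+Cj .$$
Theorem 4 gives $\mathbb P(j^*>j)\le2e^{-j}$, so $\mathbb Ej^*\le3$. Taking $m=d_{j^*}$ proves the first statement.

For (4), let the higher level carry out this construction at each decision. If $m\le d$, it issues one of the resulting goals, padded with zeros. Otherwise it issues any goal. Let $e(s)$ be the expected total variation between the resulting behavior and the optimal one, given $R$ and $Z$.

The quantity $\sum_{k=1}^{c-1}\gamma^kR(s_k)+\gamma^cV^{\pi_{\rm hier}}(s_c)$ has absolute value at most $\gamma R_{max}/(1-\gamma)$. Hence $G=V^{\pi^*}-V^{\pi_{\rm hier}}$ satisfies
$$G(s)\le\frac{2\gamma R_{max}}{1-\gamma}\,e(s)+\gamma^c\,\mathbb E_{\pi^*}[G(s_c)\,|\,s].$$
Unrolling this inequality bounds $G(s_0)$ by $\frac{2\gamma R_{max}}{(1-\gamma)(1-\gamma^c)}$ times the mean of $e(s)$ under the distribution of Section 4.2. That distribution does not depend on $Z$. Finally,
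$$\mathbb E\,e(s)\le\epsilon+\mathbb P(m>d)\le\epsilon+\frac{\alpha I+C}d.\qquad∎$$

**Claim 3.** Let $\varphi(\cdot|s,\pi)$ be the conditional law of the task vector $z$ given $(s,\pi)$. Since $\Psi(s,z)=\pi$ almost surely, the distortion is zero. The rate is $MI(z;s,\pi)$. This equals $MI(R;s,\pi)$, because $R$ is a function of $z$ and $(s,\pi)$ depends on $z$ only through $R$. ∎

## C Proof of Claim 5

**(a)** Let $x_1,\dots,x_K\in\mathbb R^d$ be the features of the absorbing states. They are independent standard Gaussians, independent of the task. We may therefore assume that action $1$ is optimal.

Fix $\varepsilon\in(0,1)$ and let $y=\sqrt{(2-\varepsilon)\log K}$. For large $K$, each half-space $\{x:\langle x,g\rangle\ge y\}$ with $|g|=1$ has measure at least $p=K^{-1+\varepsilon/3}$.

By the $\varepsilon$-net theorem (Haussler & Welzl, 1987), $O(p^{-1}(d\log(d/p)+\log(1/\delta)))$ independent samples meet every half-space of measure at least $p$, with probability at least $1-\delta$. So with probability tending to one, $\max_{i\ge2}\langle x_i,g\rangle\ge y$ for every unit $g$. A goal that induces action $1$ must then satisfy $\langle x_1,g\rangle\ge y$.

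Also $|x_1|^2=(\alpha+o(1))\log K$ in probability. If $\alpha<2-\varepsilon$, no such goal exists. If $\alpha>2$, these goals have volume at most $(1-y^2/|x_1|^2)^{(d-1)/2}$. Letting $\varepsilon\to0$ gives the exponent $\beta^*(\alpha)$.

**(b)** The choice at each of the $k$ intermediate states is determined by whether $g$ lies in a fixed open or closed half-space, possibly empty or all of $\mathbb R^d$. Such half-spaces produce at most $\sum_{j\le d}\binom kj$ patterns.

The optimal pattern is almost surely unique, and it is uniform among all $2^k$ patterns. Zero sub-optimality requires that some goal produce it. Since $d\le0.7\log K<0.49k$, this has probability at most $2^{-k}\sum_{j\le d}\binom kj$, which tends to zero.

**(c)** For the reward $\mathbf 1_{\{i\}}$, the last action is the only optimal one at $s_i$. So some goal reward must strictly prefer it. Restrict that reward to $\{1,\dots,k\}$ and subtract its mean over $j\ne i$. The resulting vector $r_i$ satisfies
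$$\sum_{j\ne i}r_i(j)=0,\qquad r_i(j)<\frac{r_i(i)}{2k}\quad\text{for all }j\ne i .$$
It follows that $r_i(i)>0$, and
$$\sum_{j\ne i}|r_i(j)|=2\sum_{j\ne i}r_i(j)_+<r_i(i).$$
The matrix with rows $r_i$ is strictly diagonally dominant, so it has rank $k$. Its rows lie in the span of the $d$ features, $r_0$ and the constant function. Hence $d\ge k-2$. ∎
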